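\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\varnothing}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Zero}{Zero}

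\title{The Minimax Error of Random-effects Transfer Discriminant Analysis with Heterogeneous Covariances Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source populations can improve a high-dimensional classifier for a target population, and random matrix theory often expresses the gain through a few population parameters. We ask what gain can be guaranteed in random-effects linear discriminant analysis when every population has its own covariance matrix, with given eigenvalues and arbitrary eigenvectors. We show that no algorithm can answer this question, even roughly. There are a fixed signal strength, a fixed ratio $p/n$ and a fixed two-point spectrum, shared by all populations, for which it is undecidable from the correlation matrix of the effects whether the asymptotic minimax error is at most $1\%$ or at least $49\%$. This holds whether the covariances are estimated or known. For positively associated populations, including equally correlated ones, we obtain an exact optimal transport formula for the worst-case error with known covariances. We also give a model in which transfer is almost perfect for all commuting covariance matrices and almost useless for some non-commuting ones with the same eigenvalues.
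\end{abstract}

\section{Introduction}

Biomedical studies often record thousands of features on a few hundred subjects, while related cohorts are available from other sites or ancestries. Transfer learning uses these source cohorts to improve prediction in a target cohort \citep{LCL}. The cohorts usually differ both in how the features relate to the outcome and in how the features relate to one another. One would like to know how much the sources are sure to help, given their sizes, their signal strengths and their similarity to the target.

When the dimension is proportional to the sample size, such questions often have exact answers. \citet{DW} find the limiting error of regularized discriminant analysis under random effects, and \citet{Lolas} treats general eigenvalue shrinkage. \citet{NC} obtain the Bayes risk for several related Gaussian mixtures with isotropic noise. \citet{ZAL} introduce the model studied here, in which the class differences of $K$ populations are correlated random vectors, and they derive optimal weights for combining $K$ ridge discriminant directions. \citet{ZFLH} develop such weights for a shared classification signal. When the covariances differ across populations, the formulas of \citet[Section 6]{ZAL} contain traces of products of several resolvents, which depend on the eigenvectors and are left unevaluated. Related analyses of transfer regression obtain explicit limits by assuming common eigenvectors \citep{SBS}.

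In this paper we study the minimax error of the heterogeneous model, over all classifiers and all eigenvectors. Our main result, Theorem~\ref{th:main}, shows that \emph{its asymptotic value cannot be computed or even roughly approximated}. All populations can be given the same sample size, signal strength and spectrum, fixed once and for all, so that the only input is a rational $K\times K$ correlation matrix. It is then undecidable whether a simple polynomial-time classifier is almost always right, or every classifier is close to a coin toss in the worst case. Hence no fixed-point equation or variational formula that can be evaluated numerically describes this error in general. We also identify a class of models where an exact formula does exist. If the partial correlations between populations are nonnegative, the worst-case error with known covariances is given by a one-dimensional optimal transport problem (Theorem~\ref{th:ot}).

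Undecidability is known for an abstract form of learnability \citep{BD}, for subspace arrangements \citep{KY} and for network coding \citep{LiCT}. We are not aware of an earlier example among the minimax risks of standard Gaussian models. Our proof starts from $\mathrm{MIP}^*=\mathrm{RE}$ \citep{JNVWY}, whose consequences for optimal couplings of matrix tuples were studied by \citet{GJNS}. It encodes multiplication by the classical von Staudt construction, in the spirit of \citet{KY}. Two further steps are needed. The first identifies the least favorable covariances with solutions of a system of rank constraints. The second recovers symmetric matrices from approximate solutions, although rank constraints cannot see symmetry. For this we give an averaged, approximate version of the unitarization arguments of \citet{VZ} and \citet{Mig}.

Section~2 describes the classification problem, and Section~3 gives the assumptions and the complexity result that we use. Section~4 states and interprets the results. Section~5 discusses their scope. All proofs are in the Appendix.

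\section{Transfer Learning with Heterogeneous Covariance Matrices}

Populations $1,\dots,K-1$ are the sources and population $K$ is the target. From population $k$ we have $n_k$ independent observations, half with each label $y=\pm1$, where
\[
X\mid y\sim N(\bar\mu_k+y\delta_k,\Sigma_k).
\]
Let $\hat\delta_k$ be half the difference of the two class means, $\hat\mu_k$ their average, and $\hat\Sigma_k$ the within-class sample covariance with divisor $n_k-2$. A test pair $(x_0,y_0)$ is drawn from the target, with a uniformly distributed label. A classifier $\hat y$ is any function, possibly randomized, of $x_0$ and the training data. For example, the TL-RDA classifier of \citet{ZAL} is linear, with direction $\sum_kw_k(\hat\Sigma_k+\lambda_kI)^{-1}\hat\delta_k$.

We write $\bS=(\Sigma_1,\dots,\Sigma_K)$. For a square matrix $A$, $\tau(A)$ is the trace divided by the dimension, $\|A\|_2^2=\tau(A^\top A)$, and $\|A\|$ is the operator norm. A \emph{projection} is a self-adjoint idempotent. The standard normal distribution function is $\Phi$.

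\section{Assumptions on Population Parameters and Related Results}

\subsection{Classification Weights and Covariance Spectra}

\begin{assumption}[Correlated Random Effects]\label{as:1}
The rows of the $p\times K$ matrix $(\delta_1,\dots,\delta_K)$ are independent $N(0,\Omega/p)$ vectors. Here $\Omega_{kk'}=\alpha_k\alpha_{k'}\rho_{kk'}$, each $\alpha_k>0$, and $\rho$ is a positive definite correlation matrix.
\end{assumption}

\begin{assumption}[Heterogeneous Covariances]\label{as:2}
As $p\to\infty$, $K$ and $\Omega$ stay fixed and $p/n_k\to\gamma_k\in(0,\infty)$. For each $p$, the matrix $\Sigma_k$ has prescribed eigenvalues $t_{k,1}\ge\dots\ge t_{k,p}$. They lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H_k$.
\end{assumption}

Both assumptions hold throughout. Let $\mathcal C_p$ be the set of all tuples $\bS$ with the prescribed eigenvalues. The minimax error and its oracle version are
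\[
\Err_p=\inf_{\hat y}\ \sup_{\bS\in\mathcal C_p,\,\bar\mu}\PP(\hat y\ne y_0),
\qquad
\Err_p^{or}=\sup_{\bS\in\mathcal C_p,\,\bar\mu}\ \inf_{\hat y}\PP(\hat y\ne y_0).
\]
The probability is over the effects, the training data and the test pair. Classifiers may use $\Omega$ and the eigenvalues. The oracle also knows $\bS$ and $\bar\mu$, as it nearly would with very large reference panels. Clearly $\Err_p^{or}\le\Err_p$.

\subsection{Games and Related Results}

A \emph{game} with $A$ answers consists of a finite set of questions, a rational probability distribution on pairs $(q,q')$ of questions, and a set of rejected quadruples $(q,q',a,a')$ with $a,a'\in\{1,\dots,A\}$. A \emph{strategy} is a family of projections $P_{q,a}$ of a common finite dimension with $\sum_aP_{q,a}=I$ for each $q$. Its loss is
\[
\EE_{(q,q')}\sum_{a,a':\ (q,q',a,a')\text{ rejected}}\tau(P_{q,a}P_{q',a'}).
\]
The \emph{optimal loss} is the infimum over all strategies, that is, one minus the synchronous quantum value. Real matrices suffice, since identifying $\mathbb C^d$ with $\RR^{2d}$ preserves the loss. A strategy of dimension one is called \emph{deterministic}.

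We use the theorem of \citet{JNVWY} in the bounded-answer form due to \citet{Dong}. See also \citet{CM} for the synchronous formulation.

\begin{theorem}[$\mathrm{MIP}^*=\mathrm{RE}$ with Bounded Answers]\label{th:mip}
There are an integer $A$, a constant $\sigma>0$ and an algorithm that maps each Turing machine to a game with $A$ answers. The optimal loss of the game is $0$ if the machine halts and at least $\sigma$ otherwise.
\end{theorem}

\section{Asymptotic Analysis of the Minimax Classification Error}

\subsection{Classification Error}

Let $\omega$ be the last column of $\Omega$, and define
\begin{gather*}
W(\bS)=(\omega^\top\otimes I)\{\Omega\otimes I+\diag(\gamma_1\Sigma_1,\dots,\gamma_K\Sigma_K)\}^{-1},\\
B(\bS)=W(\bS)(\omega\otimes I),\qquad J(\bS)=\tau\{\Sigma_K^{-1}B(\bS)\}.
\end{gather*}
The matrix $B$ measures the variance of $\delta_K$ that the training data explain. It satisfies $0\preceq B\preceq\alpha_K^2I$ and decreases in each $\Sigma_k$. Given working covariances $\tilde\bS$ and a symmetric matrix $Q$, we use the classifier
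\begin{equation}\label{eq:rule}
\hat y=\operatorname{sign}\{\hat d^\top(x_0-\hat\mu_K)\},\qquad
\hat d=Q\,W(\tilde\bS)\,(\hat\delta_1^\top,\dots,\hat\delta_K^\top)^\top .
\end{equation}
It replaces the scalar weights of TL-RDA by matrix weights.

\begin{proposition}[Oracle and Plug-in Errors]\label{pr:err}
The following hold uniformly over $\bS\in\mathcal C_p$ and $\bar\mu$.
\begin{enumerate}
\item The smallest error with $\bS$ and $\bar\mu$ known is $\Phi(-\sqrt{J(\bS)})+o(1)$.
\item Let $\tilde\bS$ and $Q$ be functions of the sample covariances, and put $\tilde B=B(\tilde\bS)$. Suppose that for positive constants $C,C_1,u_0$, with probability tending to one,
\[
\tilde\Sigma_k\succeq\Sigma_k\ \text{for all }k,\quad \|Q\|\le C,\quad
\tau(Q\tilde B)\ge u_0,\quad \tau(Q\Sigma_KQ\tilde B)\le C_1\tau(Q\tilde B).
\]
Then \eqref{eq:rule} has error at most $\Phi(-\sqrt{u_0/C_1})+o(1)$.
\end{enumerate}
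\end{proposition}

\begin{proposition}[Existence of the Limit]\label{pr:lim}
The numbers $J_p^*=\min_{\bS\in\mathcal C_p}J(\bS)$ converge to a limit $J^*$, and $\Err_p^{or}\to\Phi(-\sqrt{J^*})$. If $\gamma=\max_k\gamma_k<1$, then also
\[
\limsup_p\Err_p\le\Phi\Big\{-\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^2\sqrt{J^*}\Big\}.
\]
\end{proposition}

\subsection{Positively Associated Populations}

Call the populations \emph{positively associated} if the off-diagonal entries of $\Omega^{-1}$ are nonpositive, possibly after exchanging the two labels in some populations. Every model with $K=2$ has this property, as does every model with a common nonnegative correlation. The scalar version of $J$ is
\[
j(t_1,\dots,t_K)=t_K^{-1}\,\omega^\top\{\Omega+\diag(\gamma_1t_1,\dots,\gamma_Kt_K)\}^{-1}\omega .
\]

\begin{theorem}[Exact Worst-case Oracle Error]\label{th:ot}
For positively associated populations, $J_p^*$ is attained by commuting matrices in which all sources order their eigenvalues in the same way. Moreover,
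\[
J^*=\min\ \EE\, j\{H_1^{-1}(U),\dots,H_{K-1}^{-1}(U),t\},
\]
where $H_k^{-1}$ is the quantile function and the minimum is over all couplings of $U\sim\mathrm{Unif}(0,1)$ and $t\sim H_K$.
\end{theorem}

The coupling is explicit when the target sample is small or large.

\begin{corollary}[Equally Correlated Populations]\label{cor:eq}
Suppose $\rho_{kk'}=\rho_0\in[0,1)$ for all $k\ne k'$, and put
\[
v(u)=\alpha_K^2\bigg[1-\rho_0+\rho_0\Big\{1+\sum_{k<K}\frac{\rho_0\alpha_k^2}{(1-\rho_0)\alpha_k^2+\gamma_kH_k^{-1}(u)}\Big\}^{-1}\bigg].
\]
If $\gamma_Kt\ge\alpha_K^2$ on the support of $H_K$, then
\[
J^*=\int_0^1\Big\{\frac{\alpha_K^2}{t(u)}-\frac{\gamma_Kv(u)}{v(u)+\gamma_Kt(u)}\Big\}du,\qquad t(u)=H_K^{-1}(1-u).
\]
If $\gamma_Kt\le(1-\rho_0)\alpha_K^2$ on that support, the same formula holds with $t(u)=H_K^{-1}(u)$.
\end{corollary}

Thus a small target sample is helped least by sources that are noisy where the target is quiet.

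\subsection{General Correlation Matrices}

In the \emph{two-level model} $(\alpha^2,\gamma,\eta,M)$, all populations have the same sample size, $\alpha_k^2=\alpha^2$, $\gamma_k=\gamma$, and
\[
\Sigma_k=I+(M-1)\Pi_k,
\]
where $\Pi_k$ is an unknown projection of rank $\lfloor\eta p\rfloor$. The only remaining parameter is $\rho$. The following is our main result.

\begin{theorem}[Undecidability of Transfer]\label{th:main}
For every $\eps\in(0,1/4)$ there are a two-level model with rational parameters and an algorithm that maps each Turing machine to a rational positive definite correlation matrix $\rho$, such that:
\begin{enumerate}
\item If the machine halts, then $\liminf_p\Err_p\ge\lim_p\Err_p^{or}\ge 1/2-\eps$.
\item If it does not halt, then $\lim_p\Err_p^{or}\le\limsup_p\Err_p\le\eps$. A polynomial-time classifier of the form \eqref{eq:rule} attains this bound.
\end{enumerate}
\end{theorem}

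The parameters make $\alpha^4/\gamma$ small, so the target sample alone is nearly useless. The two cases therefore differ only in what the sources contribute. The theorem follows from a general reduction, whose proof does not use Theorem~\ref{th:mip}.

\begin{theorem}[Games as Transfer Problems]\label{th:red}
For every $\eps\in(0,1/4)$, integer $A$ and $\sigma>0$, there are a two-level model with rational parameters and an algorithm that maps each game with $A$ answers to a rational positive definite correlation matrix $\rho$, such that:
\begin{enumerate}
\item If the optimal loss is $0$, then $\lim_p\Err_p^{or}\ge1/2-\eps$.
\item If the optimal loss is at least $\sigma$, then a polynomial-time classifier of the form \eqref{eq:rule} has error at most $\eps+o(1)$, uniformly over $\mathcal C_p$ and $\bar\mu$.
\item If every deterministic strategy has loss at least $\sigma$, then the same classifier has this guarantee over the commuting tuples in $\mathcal C_p$.
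\end{enumerate}
\end{theorem}

\begin{corollary}[No Approximation and No Convergence Rate]\label{cor:no}
Take the model of Theorem~\ref{th:main} with $\eps=0.01$. No algorithm with input $\rho$ approximates any one of $\liminf_p\Err_p$, $\limsup_p\Err_p$ and $\lim_p\Err_p^{or}$ to within $0.2$. No algorithm finds a dimension $p$ at which $\Phi(-\sqrt{J_p^*})$ is within $0.2$ of its limit.
\end{corollary}

The next corollary shows that the assumption of common eigenvectors can change the answer almost as much as is possible.

\begin{corollary}[Commuting and Non-commuting Covariances]\label{cor:bell}
For every $\eps\in(0,1/4)$ there are a two-level model and a matrix $\rho$ with the following properties. One classifier has error at most $\eps+o(1)$ for all commuting $\bS\in\mathcal C_p$. For some other $\bS\in\mathcal C_p$, every classifier has error at least $1/2-\eps-o(1)$, even if it knows $\bS$.
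\end{corollary}

\begin{remark}
\citet{ZAL} also require unit variances. Dividing $\alpha^2$ and every $\Sigma_k$ by one constant leaves all errors unchanged. Moreover, for real symmetric $D\times D$ matrices $S$, all the matrices $S\otimes I_{2D}$ have constant diagonal in one orthonormal basis. To see this, identify $\RR^{2D^2}$ with $\mathbb C^D\otimes\mathbb C^D$ and take $v$ and $iv$ for $v$ in an orthonormal basis of maximally entangled vectors. Our lower bounds use direct sums of one tuple, so with unit variances they still hold along an infinite sequence of dimensions.
\end{remark}

\subsection{Geometric Interpretation}

The reduction rests on a dual expression for the explained variance.

\begin{proposition}[Variational Formula]\label{pr:var}
Let $\alpha_k=\alpha$, $\gamma_k=\gamma$ and $\beta=\gamma/\alpha^2$. Let $\ell_k=f_{k0}T+\sum_{j\ge1}f_{kj}V_j$ be linear forms in finitely many variables, with $\ell_K=T$. Suppose
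\begin{equation}\label{eq:rho}
\rho_{kk'}=f_{k0}f_{k'0}+\sum_{j\ge1}\frac{f_{kj}f_{k'j}}{v_j}+\phi_k1\{k=k'\},\qquad v_j>0,\quad\phi_k\ge0.
\end{equation}
Then, for any positive definite $\Sigma_1,\dots,\Sigma_K$,
\begin{equation}\label{eq:var}
\frac{\tau\{B(\bS)\}}{\alpha^2}=\min_{T,V_j\in\RR^{p\times p}}\Big[\|I-T\|_2^2+\sum_jv_j\|V_j\|_2^2+\sum_{k=1}^K\tau\{\ell_k^\top(\phi_kI+\beta\Sigma_k)^{-1}\ell_k\}\Big].
\end{equation}
If all $\Sigma_k$ are diagonal, so are the minimizing matrices.
\end{proposition}

Under \eqref{eq:rho}, each source effect mixes the target effect with nuisance factors. Suppose we shift the target effect by a vector $h$ and the $j$th factor by $V_jh$. Then source $k$ moves by $\ell_kh$, with $T=I$. When $M$ is large, the source cannot detect movement in the range of $\Pi_k$. The sources can therefore be made useless if there are matrices $V_j$ of moderate size for which every source form $\ell_k$ has rank at most $\eta p$.

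These rank constraints can express algebraic equations, because $\operatorname{rank}F+\operatorname{rank}(I-F)\le p$ is equivalent to $F^2=F$. We choose them so that their solutions of moderate size correspond to the winning strategies of a game.

\section{Discussion}

The worst-case value of source data depends on the sign pattern of the partial correlations between populations. Under positive association, the least favorable covariances for the oracle commute and its error has an exact formula. With unrestricted signs, even the distinction between almost perfect and almost useless transfer is undecidable.

The negative result concerns guarantees that hold over all eigenvectors. It does not prevent one from computing $J(\bS)$ for given matrices, or from estimating the error of a fitted classifier. Our examples use many sources and a large condition number, and we do not suggest that they are typical. They show that any general theory of the minimax error must restrict the model further.

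Two questions remain open. One is whether $J^*$ is computable to arbitrary accuracy for small $K$, such as $K=3$. The other is the exact behavior of $\Err_p$ under positive association, where Theorem~\ref{th:ot} and Proposition~\ref{pr:lim} give only bounds.

\appendix
\section{Appendix}

We use the following standard fact \citep[Theorem II.13]{DS}. If $Z$ is an $n\times d$ standard Gaussian matrix, then for each $t>0$, with probability at least $1-2e^{-nt^2/2}$, all unit vectors $v$ satisfy
\begin{equation}\label{eq:ds}
1-\sqrt{d/n}-t\le\|Zv\|/\sqrt n\le1+\sqrt{d/n}+t .
\end{equation}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{pr:err}]
The stacked vector of the $\hat\delta_k$ is centered Gaussian with covariance $p^{-1}\{\Omega\otimes I+\diag((p/n_k)\Sigma_k)\}$. Its covariance with $\delta_K$ is $p^{-1}\omega\otimes I$. Replacing $p/n_k$ by $\gamma_k$ changes $W$ and $B$ by $o(1)$ in operator norm, so we do not distinguish the two.

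For part 1, take $\bar\mu=0$. Given the training data, $\delta_K\sim N(m,V/p)$ with $V=\alpha_K^2I-B$, and marginally $m\sim N(0,B/p)$. Given also $y_0$, we have $x_0\sim N(y_0m,\Sigma_K+V/p)$. The Bayes error is therefore
\[
\EE\,\Phi\big[-\{m^\top(\Sigma_K+V/p)^{-1}m\}^{1/2}\big].
\]
The quadratic form has mean $J+o(1)$ and variance $O(1/p)$.

For part 2, condition on the sample covariances, which are independent of the effects and the class means. On the stated event, $p\,\EE\,\hat d\delta_K^\top=Q\tilde B$ and $p\,\EE\,\hat d\hat d^\top\preceq Q\tilde BQ$. The same variance bound gives
\[
\hat d^\top\delta_K=\tau(Q\tilde B)+o_P(1),\qquad \hat d^\top\Sigma_K\hat d\le C_1\tau(Q\tilde B)+o_P(1).
\]
The vector $\hat\mu_K-\bar\mu_K\sim N(0,\Sigma_K/n_K)$ is independent of $\hat d$, so $e=\hat d^\top(\hat\mu_K-\bar\mu_K)=o_P(1)$. The conditional error is the average of the two numbers $\Phi\{-(\hat d^\top\delta_K\pm e)/(\hat d^\top\Sigma_K\hat d)^{1/2}\}$, and the claim follows.
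\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lim}]
By the resolvent identity, $J$ is Lipschitz in each $\Sigma_k$ for the norm $\|\cdot\|_2$, with a constant free of $p$. Also, $J$ of a direct sum is the dimension-weighted average of its values on the blocks.

Take $\lfloor p/d\rfloor$ copies of a minimizer in dimension $d$, together with one block of size less than $d$. Keep the eigenvectors and replace the ordered eigenvalues by those prescribed in dimension $p$. Let $\epsilon_d$ be the sum over $k$ of the $2$-Wasserstein distances from the $d$-dimensional spectra to $H_k$. Then $\limsup_pJ_p^*\le J_d^*+C\epsilon_d$. Since $\epsilon_d\to0$, the limit exists. Proposition~\ref{pr:err} now gives the limit of $\Err_p^{or}$.

For the last claim we may assume $J^*>0$. Fix $0<a_-<(1-\sqrt\gamma)^2$ and $a_+>(1+\sqrt\gamma)^2$. Put $\kappa=a_+/a_-$, $\tilde\Sigma_k=\hat\Sigma_k/a_-$ and $Q=\tilde\Sigma_K^{-1}$. By \eqref{eq:ds}, $\Sigma_k\preceq\tilde\Sigma_k\preceq\kappa\Sigma_k$ with probability tending to one. Then $\tilde B\succeq B(\bS)/\kappa$, $\tau(Q\tilde B)\ge J_p^*/\kappa^2$ and $Q\Sigma_KQ\preceq Q$. Apply Proposition~\ref{pr:err} with $C_1=1$, and let $a_\pm\to(1\pm\sqrt\gamma)^2$.
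\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:var}]
For $D\succ0$ we have the ridge identity
\[
\tr\{C^\top(FF^\top+D)^{-1}C\}=\min_U\tr\{U^\top U+(C-FU)^\top D^{-1}(C-FU)\},
\]
with minimizer $U=F^\top(FF^\top+D)^{-1}C$. Put $v_0=1$. Take $F=(f_{kj}/\sqrt{v_j})\otimes I$, $C=(f_{k0})_k\otimes I$ and $D=\diag(\phi_kI+\beta\Sigma_k)$. Since $\ell_K=T$ and $\rho_{KK}=1$, the last column of $\rho$ is $(f_{k0})_k$. The left side is thus $\tr B/\alpha^2$. Substituting $U_0=I-T$ and $U_j=-\sqrt{v_j}V_j$ gives \eqref{eq:var}. The formula for $U$ proves the last claim.
\end{proof}

\subsection{Technical Lemmas and Their Proofs}

Write $\psi(x)=e^x/(1+e^x)$. Problems of the following kind for sums of matrices are studied by \citet{Dru}.

\begin{lemma}\label{lem:two}
Among real positive definite pairs $A,C$ with prescribed eigenvalues, the maximum of $\tr\psi\{\log(A^{1/2}CA^{1/2})\}$ is attained at a commuting pair.
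\end{lemma}

\begin{proof}
Split a maximizer into minimal common invariant subspaces. Each block is a maximizer for its own eigenvalues. Consider a block of dimension $d\ge2$. By minimality, only scalar symmetric matrices commute with both $A$ and $C$ on this block.

Put $S=A^{1/2}CA^{1/2}$. The map $(O_1,O_2)\mapsto O_1A^{1/2}O_2CO_2^\top A^{1/2}O_1^\top$ sends pairs of orthogonal matrices into the manifold of positive definite matrices with determinant $\det S$. Suppose a symmetric $Y$ is orthogonal to the image of its differential at $(I,I)$. Then $Y$ commutes with $S$, and $A^{1/2}YA^{1/2}$ commutes with $C$. The second fact reads $AYS=SYA$. So the symmetric matrix $YS$ commutes with $A$ and $S$, hence with $C$. It follows that $Y$ is a multiple of $S^{-1}$, which is normal to the manifold. The map is therefore a submersion at $(I,I)$, and its image contains a neighborhood of $S$.

The log-eigenvalues $x_1,\dots,x_d$ of $S$ thus locally maximize $\sum_i\psi(x_i)$ subject to a fixed sum. All $\psi'(x_i)$ are equal, so all $|x_i|$ are equal. The matrix $S$ is not scalar, since otherwise $A$ and $C$ would commute. We may therefore assume $x_1=-x_2\ne0$.

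Since $\psi(t)+\psi(-t)=1$, the point $(t,-t,x_3,\dots,x_d)$ is also a local maximizer for $t$ near $x_1$. If $d\ge3$, this contradicts the first-order condition. Hence $d=2$ and $\det S=1$. The objective on this block then equals $1$ for every orientation, including a commuting one.
\end{proof}

\begin{lemma}\label{lem:pca}
Consider a two-level model with $\gamma\ge1$ and $\eta\gamma\le1/4$, and put $\kappa=514\gamma$. Let $\hat\Pi_k$ project onto the leading $\lfloor\eta p\rfloor$ eigenvectors of $\hat\Sigma_k$, and let $\tilde\Sigma_k=\kappa\{I+(M-1)\hat\Pi_k\}$. Uniformly over $\mathcal C_p$, with probability tending to one,
\[
M\|\Pi_k(I-\hat\Pi_k)\|^2\le256\gamma,\qquad \Sigma_k\preceq\tilde\Sigma_k\preceq\kappa^2\Sigma_k .
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and write $\hat\Sigma=\Sigma^{1/2}G\Sigma^{1/2}$. By \eqref{eq:ds}, with probability tending to one, $\|G\|\le8\gamma$ and $\Pi G\Pi\succeq\Pi/8$. The min-max principle, applied to the range of $I-\Pi$, shows that every eigenvalue of $\hat\Sigma$ after the leading $\lfloor\eta p\rfloor$ is at most $8\gamma$. For a unit vector $v$ with $\hat\Pi v=0$ we get
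\[
\sqrt{M/8}\,\|\Pi v\|\le\|G^{1/2}\Sigma^{1/2}v\|+\|G^{1/2}(I-\Pi)v\|\le2\sqrt{8\gamma}.
\]
This is the first claim. It implies
\[
\Sigma\preceq2\hat\Pi\Sigma\hat\Pi+2(I-\hat\Pi)\Sigma(I-\hat\Pi)\preceq2M\hat\Pi+2(1+256\gamma)(I-\hat\Pi)\preceq\tilde\Sigma .
\]
Projections of equal rank satisfy $\|\hat\Pi(I-\Pi)\|=\|\Pi(I-\hat\Pi)\|$. Exchanging their roles gives $\tilde\Sigma/\kappa\preceq\kappa\Sigma$.
\end{proof}

\paragraph{Encoding products by idempotents.}
Fix a game. A \emph{letter} is a pair $s=(q,a)$, a \emph{word} is a finite string of letters, and $\nul$ is the empty word. Introduce variables $e_1,e_2$, and variables $X_g,Y_g,Z_g$ for each word $g$. Put $e_3=1-e_1-e_2$. We say that $X_g,Y_g,Z_g$ have types $(1,2),(2,3),(1,3)$, respectively.

For words $g,h$, let $\Mult(g,h)$ be the following list of affine forms:
\begin{itemize}
\item $e_1,e_2,e_3$;
\item $\frac12(e_i+e_j\pm V)$ and $\frac12(e_i+e_j\pm V')$, where $V'=\frac35V+\frac45(e_i-e_j)$, for each variable $V$ of type $(i,j)$ indexed by $\nul$, $g$, $h$ or $gh$;
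\item $\frac13(1+X_u+Y_w+Z_{uw})$ for $(u,w)=(g,h),(\nul,h),(h,\nul),(gh,\nul)$.
\end{itemize}
For $R=\sum_g\xi_gX_g$, let $\Zero(R)$ be the list of the six forms $e_i\pm R$. Finally, put
\begin{gather*}
x_g=e_1X_ge_2,\quad y_g=e_2Y_ge_3,\quad z_g=e_1Z_ge_3,\quad \bar x=e_2X_\nul e_1,\quad\bar z=e_3Z_\nul e_1,\\
\pi(g)=x_g\bar x+\bar x(x_g\bar x)x_\nul+\bar z(x_g\bar x)z_\nul .
\end{gather*}

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item Let the variables take values in a unital real algebra. If all forms in $\Mult(g,h)$ are idempotent, then $\pi(\nul)=1$ and $\pi(g)\pi(h)=\pi(gh)$. If all forms in $\Zero(R)$ are idempotent, then $\sum_g\xi_g\pi(g)=0$.
\item Let $O_g$ be orthogonal $d\times d$ matrices with $O_{gh}=O_gO_h$, and let $E_{ij}$ be the $3\times3$ matrix units. Set $e_i=E_{ii}\otimes I$. Give the variable of type $(i,j)$ indexed by $g$ the value $E_{ij}\otimes O_g+E_{ji}\otimes O_g^\top$. Then every form in every list $\Mult(g,h)$ is a projection of rank $d$.
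\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $a$, $b$ and $a+b$ are idempotent. Then $ab+ba=0$. Multiplying by $a$ on either side gives $ab=ba$, so both products vanish. In particular $e_ie_j=0$ for $i\ne j$.

Let $V$ have type $(i,j)$ and put $f=e_i+e_j$. The same observation, applied to $(f\pm V)/2$ and $(f\pm V')/2$, gives $V=fVf$ and $V^2=V'^2=f$. Expanding $V'^2$ shows that $V$ anticommutes with $e_i-e_j$. Hence
\[
V=e_iVe_j+e_jVe_i,\qquad (e_iVe_j)(e_jVe_i)=e_i,\qquad(e_jVe_i)(e_iVe_j)=e_j .
\]
For $G=1+X_u+Y_w+Z_{uw}$, the equation $e_1G^2e_3=3e_1Ge_3$ now reads $x_uy_w=z_{uw}$. Thus $x_\nul y_h=x_hy_\nul$, which gives $y_h=\bar xx_hy_\nul$. It follows that
\[
x_{gh}y_\nul=x_gy_h=x_g\bar xx_hy_\nul .
\]
Multiplying on the right by $e_3Y_\nul e_2$ gives $x_{gh}=x_g\bar xx_h$. So each of the three terms of $\pi$ is multiplicative on $(g,h)$. These terms lie in the three orthogonal corners determined by $e_1,e_2,e_3$, and at $\nul$ they equal $e_1,e_2,e_3$. This proves the first assertion.

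If $e_i\pm R$ are idempotent, then $e_iR+Re_i=R$. Summing over $i$ gives $2R=3R$, so $R=0$. Since $\pi(g)$ is one fixed linear map applied to $X_g$, the second assertion follows.

For part 2, $V$ and $V'$ are symmetric, have trace zero and square to $f$. Also $1+X_u+Y_w+Z_{uw}=C^\top C$ for the block row $C=(I\ \ O_u\ \ O_{uw})$, and $CC^\top=3I$.
\end{proof}

\paragraph{The random test.}
Fix $L\ge2$. Draw $(q,q')$ from the game, and call the $2A$ letters $(q,a)$ and $(q',a)$ the \emph{current} letters. A \emph{random letter} is one with the law of a uniformly chosen current letter. Independently draw $t_1,\dots,t_L$, each equal to $\nul$ with probability $1/2$ and otherwise a random letter. Put $g_0=\nul$ and $g_l=t_lg_{l-1}$.

For current letters $s,s'$, set $\chi_{ss'}=1$ in two cases: if they have the same question and different answers, or if $s=(q,a)$, $s'=(q',a')$ and $(q,q',a,a')$ is rejected. Otherwise set $\chi_{ss'}=0$. The \emph{test} is the concatenation of these lists:
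\begin{itemize}
\item $\Mult(t_l,g_{l-1})$ for $l=1,\dots,L$;
\item $\Mult(s,s')$ and $\Zero\{\chi_{ss'}(X_\nul-X_s-X_{s'}+X_{ss'})\}$ for all current $s,s'$;
\item $\Zero\{2X_\nul-\sum_a(X_\nul-X_{(q,a)})\}$, and the same list for $q'$.
\end{itemize}
Let $w_F$ be the expected number of occurrences of the form $F$ in the test. Let $w_V$ be the probability that the variable $V$ occurs. These weights are computable rational numbers, and we keep only the finitely many forms and variables of positive weight. For an integer $C_0$ depending only on $A$,
\begin{equation}\label{eq:C0}
\sum_Fw_F\le C_0L,\qquad\sum_Vw_V\le C_0L .
\end{equation}
Make each form linear by replacing the constant $1$ with a new variable $T$. For an assignment of $p\times p$ real matrices to the variables, define
\[
\Size=\sum_Vw_V\|V\|_2^2,\qquad
\Def=\|I-T\|_2^2+\sum_Fw_F\{\dist_{1/3}(F)^2+\dist_{2/3}(T-F)^2\},
\]
where $\dist_\theta$ is the $\|\cdot\|_2$-distance to the matrices of rank at most $\theta p$.

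The next lemma is the main step. Its constants depend on neither the number of questions nor the dimension.

\begin{lemma}\label{lem:sound}
For every $A$, $\sigma>0$ and $b\ge1$ there are an integer $L\ge2$ and a rational $c\in(0,1)$ with the following property. If a game with $A$ answers has an assignment with $\Size\le bL$ and $\Def\le c$, then it has a strategy of loss less than $\sigma$. If the assignment is diagonal, the strategy can be taken diagonal.
\end{lemma}

\begin{proof}
Suppose not. Then for each $L$ there is a sequence of counterexamples, indexed by $n$, with $\Size\le bL$ and $\Def\to0$. The game and the dimension may vary with $n$. In Steps 1--4, $L$ is fixed and $n\to\infty$.

We regard matrices such as $X_{g_l}$ and $X_{(q,a)}$ as random through the test. Let $\sv(G)$ be a uniformly chosen singular value of a random matrix $G$. Call a sequence of random matrices \emph{tight} if $\sv(G)$ is tight, and \emph{null} if $\sv(G)\to0$ in probability. Weyl's inequalities give
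\begin{equation}\label{eq:weyl}
\max\big[\PP\{\sv(G+G')>u+u'\},\ \PP\{\sv(GG')>uu'\}\big]\le\PP\{\sv(G)>u\}+\PP\{\sv(G')>u'\}.
\end{equation}
Hence the tight sequences form a unital real algebra, in which the null sequences form a two-sided ideal. We write $\equiv$ for equality in the quotient. By Markov's inequality, all variables in the test are tight and $T\equiv I$.

\emph{Step 1: the forms are idempotent.} Let $F$ be the form in a given position of the test. Since $\Def\to0$, we have $F\equiv F'$ and $I-F\equiv F''$, where the ranks of $F'$ and $F''$ are at most $\lfloor p/3\rfloor$ and $p-\lfloor p/3\rfloor$. Write $F'=A_1B_1$ and $F''=A_2B_2$ with these inner dimensions. Then $T'=F'+F''$ is the product of the square matrices $(A_1\ A_2)$ and $(B_1^\top\ B_2^\top)^\top$. After an arbitrarily small perturbation of the factors, $T'$ is invertible.

The matrices $F'T'^{-1}$ and $F''T'^{-1}$ sum to $I$, so they commute and their ranges are complementary. Their product has range inside both ranges, so $F'T'^{-1}F''=0$. Since $T'\equiv I$, the inverse $T'^{-1}$ is tight and $T'^{-1}\equiv I$. Therefore $F^2\equiv F$.

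We may now apply Lemma~\ref{lem:alg} in the quotient algebra. With $P_s=\{I-\pi(s)\}/2$ it gives $\pi(g_l)\equiv\pi(t_l)\cdots\pi(t_1)$ and
\begin{equation}\label{eq:rel}
\sum_aP_{(q,a)}\equiv I,\qquad\sum_aP_{(q',a)}\equiv I,\qquad\chi_{ss'}P_sP_{s'}\equiv0 .
\end{equation}
In particular $P_s^2\equiv P_s$ for each current letter, and hence for a random letter.

\emph{Step 2: exact involutions.} Choose $\zeta\to0$ so slowly that $(P_s^2-P_s)/\zeta$ is still null. For each letter $s$, let $E_s$ project onto the left singular vectors of $P_s$ with singular value above $\zeta$. Then $\|(I-E_s)P_s\|\le\zeta$. Also $E_s=P_sG_s$ for some $G_s$ with $\|G_s\|\le1/\zeta$, so $(P_s-I)E_s$ is null. Thus
\[
P_s\equiv E_s+E_sP_s(I-E_s),
\]
and the right side is exactly idempotent. Let $U_s$ be $I$ minus twice this idempotent, and let $U_\nul=I$. Then $U_s^2=I$ and $U_s\equiv\pi(s)$. The ordered singular values of $U_s$ exceed those of $\pi(s)$ by at most $2$.

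\emph{Step 3: products grow slowly.} Put $U^{(0)}=I$ and $U^{(l)}=U_{t_l}\cdots U_{t_1}$, so that $U^{(l)}\equiv\pi(g_l)$. For $g=g_l$ or $g=t_l$, each term of $\pi(g)$ is a product of at most $12$ factors, each with $\EE\|\cdot\|_2^2\le CbL$. Here and below $C$ denotes an absolute constant. By \eqref{eq:weyl},
\begin{equation}\label{eq:tail}
\PP\{\sv(\pi(g))>3u^{12}\}\le CbL/u^2,\qquad u\ge1 .
\end{equation}
Applying this to the letters gives $\PP\{\sv(U^{(l)})>(2+3u^{12})^l\}\le ClbL/u^2$ for every $n$. So $\log_+^2\sv(U^{(l)})$ is uniformly integrable in $n$. Since $U^{(l)}\equiv\pi(g_l)$, the bound \eqref{eq:tail} for $g_l$ then yields
\[
\limsup_n\EE\log_+^2\sv(U^{(l)})\le C\log^2(bL).
\]
The inverse of $U^{(l)}$ is the reversed product, which has the same law. Hence $\log\sv(U^{(l)})$ has a symmetric distribution, and
\begin{equation}\label{eq:D}
D^2:=\max_{l\le L}\EE\|\log(U^{(l)}U^{(l)\top})\|_2^2\quad\text{satisfies}\quad\limsup_nD^2\le C\log^2(bL).
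\end{equation}

\emph{Step 4: an almost invariant inner product.} Give the positive definite matrices the metric $\Delta(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_2$. It is complete and nonpositively curved, and $S\mapsto USU^\top$ is an isometry for every invertible $U$ \citep[Chapter 6]{Bh}. Consequently, a finitely supported random point $Y$ has a barycenter $\bar S$ such that
\begin{equation}\label{eq:bary}
\EE\Delta(S,Y)^2\ge\EE\Delta(\bar S,Y)^2+\Delta(S,\bar S)^2\qquad\text{for every }S
\end{equation}
\citep[Propositions 4.3 and 4.4]{St}.

Let $S_l$ be the barycenter of $U^{(l)}U^{(l)\top}$, and put $\nu_l=\EE\Delta(S_l,U^{(l)}U^{(l)\top})^2$. Taking $S=I$ in \eqref{eq:bary} gives $\nu_l+\Delta(I,S_l)^2\le D^2$. Next condition on $t=t_{l+1}$ and take $S=U_tS_{l+1}U_t^\top$. Since $U_t^{-1}=U_t$, this gives
\[
\nu_{l+1}-\nu_l\ge\EE\Delta(S_{l+1},U_tS_lU_t^\top)^2\ge\tfrac14\EE\Delta(S_l,U_sS_lU_s^\top)^2,
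\]
where $s$ is a random letter. The last step uses $\PP(t=\nul)=1/2$ and the triangle inequality.

For some $l<L$ the increment $\nu_{l+1}-\nu_l$ is at most $D^2/L$. For this $l$, the involutions $U_s'=S_l^{-1/2}U_sS_l^{1/2}$ satisfy
\begin{equation}\label{eq:orth}
\EE\|\log(U_s'U_s'^\top)\|_2^2\le4D^2/L .
\end{equation}
Both $S_l^{1/2}$ and $S_l^{-1/2}$ are tight, because $\|\log S_l\|_2\le D$. So \eqref{eq:rel} still holds with $(I-U_s')/2$ in place of $P_s$.

\emph{Step 5: a strategy.} The number of relations in \eqref{eq:rel} depends only on $A$. For each $L$, choose $n$ so large that $D^2\le C\log^2(bL)+1$ and that the difference $G$ of the two sides of each relation has $\PP\{\sv(G)>1/L\}\le1/L$. From now on, ``null'' and $\equiv$ refer to this sequence as $L\to\infty$.

Write $U_s'=(U_s'U_s'^\top)^{1/2}O_s$ with $O_s$ orthogonal. The polar factor of $U_s'^{-1}$ is $O_s^\top$ and $U_s'^{-1}=U_s'$, so $O_s$ is symmetric. By \eqref{eq:orth} and $\log^2(bL)/L\to0$, we have $U_s'\equiv O_s$ for a random letter, and hence for each current letter. Thus the projections $P_s'=(I-O_s)/2$ satisfy \eqref{eq:rel}.

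For each question $q$, put $N_q=\sum_aaP'_{(q,a)}$. This matrix is symmetric and bounded. For either current question, \eqref{eq:rel} gives $f(N_q)\equiv\sum_af(a)P'_{(q,a)}$ for every polynomial $f$. Taking $f(x)=\prod_a(x-a)$ shows that the spectrum of $N_q$ concentrates on $\{1,\dots,A\}$.

Let $\hat P_{q,a}$ be the spectral projection of $N_q$ for the eigenvalues nearest to $a$, with ties broken by a fixed rule. These projections form a strategy. Taking $f$ to be a Lagrange interpolation polynomial gives $\hat P_{q,a}\equiv P'_{(q,a)}$. A bounded null sequence tends to zero in $\EE\|\cdot\|_2^2$, and $\tau(PP')=\|PP'\|_2^2$ for projections. By the last relation in \eqref{eq:rel}, the loss of the strategy tends to zero.

If the assignment is diagonal, then each $U_s$ is a diagonal sign matrix, $S_l=I$, and the strategy is diagonal. For large $L$ this contradicts the choice of the counterexamples.
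\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:ot}]
Exchanging labels does not change $J$, so assume that $\Theta=\Omega^{-1}$ has nonpositive off-diagonal entries. The matrix $\alpha_K^2I-B$ is the last diagonal block of $\{\Theta\otimes I+\diag((\gamma_k\Sigma_k)^{-1})\}^{-1}$. Put $A=(\gamma_K\Sigma_K)^{-1}$. Taking a Schur complement gives
\[
J=\alpha_K^2\tau(\Sigma_K^{-1})-\gamma_Kf(\Gamma),\qquad f(\Gamma)=\tau\{A(A+\Theta_{KK}I-\Gamma)^{-1}\},
\]
where $\Gamma\succeq0$ depends only on the sources.

We expand $\Gamma$ as a sum over walks, as \citet{MJW} do in the scalar case. With $G_k=\{\Theta_{kk}I+(\gamma_k\Sigma_k)^{-1}\}^{-1}$,
\[
\Gamma=\sum_{m\ge0}\ \sum_{\substack{k_0,\dots,k_m<K\\k_i\ne k_{i+1}}}
|\Theta_{Kk_0}\Theta_{k_0k_1}\cdots\Theta_{k_mK}|\,G_{k_0}\cdots G_{k_m}.
\]
To check absolute convergence, note that $\|G_k\|\le1/\Theta_{kk}$. The source matrix with zero diagonal and entries $|\Theta_{kk'}|/\sqrt{\Theta_{kk}\Theta_{k'k'}}$ has spectral radius below one, by the Perron--Frobenius theorem and $\Theta\succ0$.

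Let $g_i$ be the value of this series at the scalars $t_{1,i},\dots,t_{K-1,i}$. Each $G_k$ is an increasing function of $\Sigma_k$, and $\Theta\succ0$, so $\Theta_{KK}>g_1\ge\dots\ge g_p$. The singular values of a product are weakly majorized by the products of the ordered singular values \citep[Chapter 9]{MOA}. By the triangle inequality for Ky Fan norms, the eigenvalues of $\Gamma$ are therefore weakly majorized by $(g_i)$. Hence $\Gamma\preceq\Gamma'$ for some convex combination $\Gamma'$ of orthogonal conjugates of $\diag(g_i)$.

The function $f$ is increasing and convex on $\{\Gamma\prec\Theta_{KK}I\}$. It follows that
\[
f(\Gamma)\le\max_Of\{O\diag(g_i)O^\top\}.
\]
The right side is attained by sources with a common ordered eigenbasis. With $C=(\Theta_{KK}I-\Gamma)^{-1}$ we have $f(\Gamma)=\tau[\psi\{\log(A^{1/2}CA^{1/2})\}]$. By Lemma~\ref{lem:two}, the target can be taken diagonal in the same basis. Thus
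\[
J_p^*=\min_{\text{permutations }\varsigma}\ \frac1p\sum_ij(t_{1,i},\dots,t_{K-1,i},t_{K,\varsigma(i)}).
\]
By Birkhoff's theorem, this is an optimal transport cost between two empirical measures. These measures converge on a compact set and $j$ is continuous, so the costs converge to the stated minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:red}]
\emph{The constants.} Choose rational $0<j_0\le1\le j_1$ with $\Phi(-\sqrt{j_0})\ge1/2-\eps$ and $\Phi(-\sqrt{j_1})\le\eps$. Put $b=32C_0j_1/j_0$, and take $L$ and $c$ from Lemma~\ref{lem:sound}. Set
\[
\lambda=\frac c{bL},\qquad\alpha^2=\frac{4j_1}c,\qquad\beta=\frac{4\alpha^2}{j_0},\qquad\gamma=\alpha^2\beta,\qquad\kappa=514\gamma .
\]
Then choose integers $r$, $m$ and $M$, in this order, with
\[
\eta:=\frac1{3r}\le\frac c{2\kappa},\qquad m\ge4r\beta\kappa^2,\qquad M\ge\frac{8\alpha^2mC_0L}{j_0}.
\]
None of these constants depends on the game. They satisfy the hypotheses of Lemma~\ref{lem:pca}, and $\beta\ge1$.

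\emph{The correlation matrix.} For each form $F$ of the test, introduce $3r$ \emph{pieces} $G_{F,1},\dots,G_{F,3r}$. All but $G_{F,r}$ and $G_{F,3r}$ are new variables. These two are the linear forms determined by
\begin{equation}\label{eq:pieces}
\sum_{i\le r}G_{F,i}=F,\qquad\sum_{i>r}G_{F,i}=T-F .
\end{equation}
Give each variable $V$ of the test the weight $v=\lambda w_V$. Give each new variable belonging to $F$ the weight $v=\lambda w_F$.

For a positive integer $N$, create $mN^2w_F$ sources with $\ell_k=G_{F,i}/N$ for each pair $(F,i)$, and let $\ell_K=T$. Choose $N$ so that these counts are integers and
\[
\phi_k:=1-f_{k0}^2-\sum_jf_{kj}^2/v_j>0\qquad\text{for every source }k.
\]
Put $\phi_K=0$. Then \eqref{eq:rho} defines a rational correlation matrix, which is computable from the game. It is positive definite, because $x^\top\rho x=0$ forces first $x_k=0$ for $k<K$ and then $x_K=0$.

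\emph{Part 1.} Take a real strategy with loss $\xi$ and dimension $d$. By tensoring with an identity matrix we may assume that $r$ divides $d$. Put $O_{(q,a)}=I-2P_{q,a}$ and extend multiplicatively to words. Use the assignment of Lemma~\ref{lem:alg}, with $T=I$, in dimension $3d$. Every variable has $\|V\|_2\le1$.

For a form $F=e_i\pm R$ from a list $\Zero(R)$, put $F^\circ=e_i$. For the other forms put $F^\circ=F$. Each $F^\circ$ is a projection of rank $d$. The matrix $R$ vanishes unless it comes from a rejected pair $s,s'$, in which case $\|R\|_2^2=\frac{32}3\tau(P_sP_{s'})$. Hence $\sum_Fw_F\|F-F^\circ\|_2^2\le C_A\xi$, where $C_A$ depends only on $A$.

Split $F^\circ$ into $r$ projections and $I-F^\circ$ into $2r$ projections, all of rank $d/r=3d\eta$. Call them $\Pi_{F,1},\dots,\Pi_{F,3r}$, and give each new variable $G_{F,i}$ the value $\Pi_{F,i}$. Then
\[
\sum_i\|\Pi_{F,i}\|_2^2=1,\qquad\sum_i\|G_{F,i}-\Pi_{F,i}\|_2^2=2\|F-F^\circ\|_2^2 .
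\]
Give every source attached to $(F,i)$ the covariance $\Sigma_k=I+(M-1)\Pi_{F,i}$, and choose $\Pi_K$ arbitrarily. For such a source,
\[
\tau\{G_{F,i}^\top(\phi_kI+\beta\Sigma_k)^{-1}G_{F,i}\}\le\frac2M\|\Pi_{F,i}\|_2^2+2\|G_{F,i}-\Pi_{F,i}\|_2^2 .
\]
The target contributes at most $1/\beta$ to \eqref{eq:var}. Using $\Sigma_K\succeq I$ and \eqref{eq:C0}, we obtain
\[
J(\bS)\le\tau(B)\le\alpha^2\Big(2\lambda C_0L+\frac1\beta+\frac{2mC_0L}M+4mC_A\xi\Big)\le\frac{3j_0}4+4\alpha^2mC_A\xi .
\]
For small $\xi$ this is at most $j_0$. In dimension $p$, take direct sums of this tuple, completed by a block of size less than $3d$ that carries the remaining eigenvalues. This shows $J^*\le j_0$, and Proposition~\ref{pr:lim} proves part 1.

\emph{Part 2.} Fix $\bS\in\mathcal C_p$ and take the minimizer of \eqref{eq:var} for the tuple $\kappa^2\bS$. Since $\phi_k\le1\le\beta\kappa^2$,
\[
\tau\{\ell_k^\top(\phi_kI+\beta\kappa^2\Sigma_k)^{-1}\ell_k\}\ge\frac{\|(I-\Pi_k)\ell_k\|_2^2}{2\beta\kappa^2}\ge\frac{\dist_\eta(\ell_k)^2}{2\beta\kappa^2}.
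\]
The sources belonging to $F$ therefore contribute at least $2rw_F\sum_i\dist_\eta(G_{F,i})^2$. By \eqref{eq:pieces}, subadditivity of rank and the Cauchy--Schwarz inequality, this is at least $w_F\{\dist_{1/3}(F)^2+\dist_{2/3}(T-F)^2\}$. By Lemma~\ref{lem:sound}, either $\Def>c$ or $\Size>bL$. Consequently
\begin{equation}\label{eq:key}
\tau\{B(\kappa^2\bS)\}\ge\alpha^2(\Def+\lambda\Size)\ge\alpha^2c .
\end{equation}

Use the classifier \eqref{eq:rule} with $\tilde\bS$ from Lemma~\ref{lem:pca} and $Q=I-\hat\Pi_K$. It requires $K$ eigendecompositions and one linear system. On the event of that lemma, $\tilde B\succeq B(\kappa^2\bS)$. Since $\tilde B\preceq\alpha^2I$, \eqref{eq:key} gives
\[
\tau(Q\tilde B)\ge\alpha^2(c-\eta)\ge\alpha^2c/2 .
\]
Moreover $Q\Sigma_KQ=Q+(M-1)Q\Pi_KQ$. The last term has rank at most $\eta p$ and norm at most $\kappa$, so
\[
\tau(Q\Sigma_KQ\tilde B)\le\tau(Q\tilde B)+\alpha^2\kappa\eta\le2\tau(Q\tilde B).
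\]
Proposition~\ref{pr:err}, with $u_0=\alpha^2c/2$ and $C_1=2$, bounds the error by $\Phi(-\sqrt{j_1})+o(1)\le\eps+o(1)$.

\emph{Part 3.} A common rotation does not change $\tau(B)$, so in proving \eqref{eq:key} we may take commuting covariances to be diagonal. The minimizer in \eqref{eq:var} is then diagonal. The loss of a diagonal strategy is an average of losses of deterministic strategies, so it is at least $\sigma$. The last statement of Lemma~\ref{lem:sound} thus gives \eqref{eq:key}, and the rest of the proof of part 2 is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:red} with the constants $A$ and $\sigma$ of Theorem~\ref{th:mip}, compose the two algorithms, and use $\Err_p^{or}\le\Err_p$. The finitely many constants of the reduction do not depend on the machine, so they can be built into the algorithm.
\end{proof}

\subsection{Proofs of Corollaries}

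\begin{proof}[Proof of Corollary~\ref{cor:eq}]
The off-diagonal entries of $\rho^{-1}$ are nonpositive, so Theorem~\ref{th:ot} applies. In the scalar model write $\delta_k=\alpha_k(\sqrt{\rho_0}\,z+\sqrt{1-\rho_0}\,z_k)$ with independent standard normal variables. The variance of $\delta_K$ given the sources, at the noise levels $\gamma_kH_k^{-1}(u)$, is $v(u)$. Adding the target observation gives
\[
j=\alpha_K^2/t-\gamma_K\psi\{\log v(u)-\log(\gamma_Kt)\}.
\]
The function $v$ is nondecreasing, and $(1-\rho_0)\alpha_K^2\le v\le\alpha_K^2$. In the first case the argument of $\psi$ is nonpositive, where $\psi$ is convex. By the rearrangement inequality, the decreasing coupling then maximizes its expectation. In the second case the argument is nonnegative, where $\psi$ is concave, and the increasing coupling is optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no}]
An approximation to within $0.2$ distinguishes values at most $0.01$ from values at least $0.49$, so it would decide the halting problem. For each $p$, the number $J_p^*$ is the minimum of a rational function on a compact semialgebraic set defined over $\mathbb Q$. It is therefore computable to any accuracy, and the second claim follows in the same way.
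\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bell}]
Use the Mermin--Peres magic square \citep{Mer}. The two questions are a uniformly chosen row and an independent uniformly chosen column of a $3\times3$ array. An answer fills the row with signs of product $+1$, or the column with signs of product $-1$, so $A=4$. A pair of answers is rejected if they disagree on the common cell. By parity, every deterministic strategy has loss at least $1/9$. The joint spectral projections of Mermin's $4\times4$ observables form a strategy of loss $0$. Apply parts 1 and 3 of Theorem~\ref{th:red} with $\sigma=1/9$.
\end{proof}

\end{document}
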